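# IDENTIFYING SPARSE LINEAR CONSTRAINTS FROM LOGARITHMICALLY MANY SAMPLES UNDER UNKNOWN NOISE CORRELATIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Balance laws link a few variables at a time, and they are observed through sensors whose errors have unknown sizes and correlations. The existing guarantee for learning such laws requires the list of correlated sensors, an accurate starting point, and more samples than variables. We show that sparse relations allow all three requirements to be removed. Let each relation involve at most $k$ of the $d$ variables, and let each error be correlated with at most $b$ others, at unknown positions. The model is identifiable for every signal covariance once the spark of the constraint matrix exceeds $(2b+1)k$, and this threshold is exact for even $b$. For fixed $k$, a polynomial-time algorithm finds the relations down to this threshold. A second algorithm, based on linear programming, recovers the noise covariance from any initialization under a quantitative redundancy condition. For expanding systems with fixed $k$, $O((b+1)^2\log d)$ samples give the exact number and supports of the relations at any fixed signal-to-noise ratio. This holds even when the signal has nearly full rank and a constant fraction of all sensor pairs are correlated adversarially. The subspace error is minimax optimal in sample size, dimension, and signal strength.

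## 1 INTRODUCTION

A junction balance involves the streams that meet at the junction, and a stoichiometric balance involves the reactions that use one species. In both cases a latent vector $x\in\mathbb R^d$ obeys $Ax=0$ for a sparse matrix $A\in\mathbb R^{m\times d}$. We observe $n$ independent copies of $y=x+\epsilon$ and seek $m$, the rowspace of $A$, and the noise covariance $\Sigma_\epsilon$.

Our starting point is GenEVD (Anonymous, 2027), which extends iterative PCA (Narasimhan & Shah, 2008) to singular noise and comes with a local convergence theorem. That theorem leaves four obstacles.

**Challenge 1: Unknown Support.** GenEVD must be told which entries of $\Sigma_\epsilon$ may be nonzero. The related method of Gupta et al. (2026) takes $\Sigma_\epsilon$ to be diagonal. Yet correlations caused by shared electronics can be as hard to list as the relations themselves.

**Challenge 2: Nearly Full Rank.** When relations are few, the signal rank $r=d-m$ is close to $d$. The standard guarantees for robust PCA with adversarial support allow only $O(d/r)$ corrupted entries per row (Chandrasekaran et al., 2011; Hsu et al., 2011). Approximate factor models and HeteroPCA also require low rank (Fan et al., 2013; Zhang et al., 2022). Minimum trace factor analysis reaches high rank for random subspaces, where its threshold is now known (Saunderson et al., 2012; de la Cerda et al., 2026; Koehler & Sohn, 2026; Misiakiewicz & Wen, 2026). Those results concern diagonal noise and an exactly known covariance.

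**Challenge 3: Initialization and Weak Signals.** The GenEVD theorem assumes a starting point near the true $\Sigma_\epsilon$. Its estimate of $m$ also needs the noise to lie below the weakest signal direction.

**Challenge 4: Few Samples.** GenEVD is analyzed for $n\gtrsim m^2d$. PCA-based reconstruction of flow networks also uses $n>d$ (Jayadev et al., 2019).

Table 1: Proved guarantees. The methods assume different structure, so none contains all the others. A dash marks a result for an exactly known covariance.

| Method | Structure used | Unknown support | Rank near $d$ | Global | $\log d$ samples |
|---|---|---|---|---|---|
| Robust PCA | low rank | ✓ | ✗ | ✓ | – |
| Approximate factor models | few strong factors | ✓ | ✗ | ✓ | ✓ |
| Minimum trace | random subspace | ✗ | ✓ | ✓ | – |
| GenEVD | injective moment map | ✗ | ✓ | ✗ | ✗ |
| This paper | sparse, redundant relations | ✓ | ✓ | ✓ | ✓ |

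### 1.1 A Relation Is a Sparse Vector with a Sparse Image

**Separating relations from noise.** For a sparse vector $s$, write $\Sigma_ys=\Sigma_xs+\Sigma_\epsilon s$. The second term is sparse. The first term vanishes when $s$ is a relation. Otherwise it is a nonzero solution of $Av=0$, which in a redundant system has many nonzero entries. Relations can thus be recognized without knowing the size or location of the noise correlations.

**Making the search convex.** We replace sparsity by the $\ell_1$ norm and keep the whole polytope of plausible relations. It contains every true relation, and all its members are approximate relations. Fitting the noise against the entire polytope halves the current error, up to sampling error.

**Earlier ideas.** The first step treats distant sensors as instruments, a few of which are invalid, as in Kang et al. (2016). The spark is due to Donoho & Elad (2003). Our redundancy inequality is of the type studied by Juditsky & Nemirovski (2011), and the columnwise $\ell_1$ fit resembles that of Cai et al. (2011). Anandkumar et al. (2013) use expansion of sparse *loadings* to identify latent models. Cluzeau & Tillich (2008) study the recovery of binary parity checks under independent bit flips.

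### 1.2 Contributions and Guarantees

1. **An exact threshold.** We determine how much redundancy identifies a sparse system when the noise support is unknown (Theorem 1).
2. **Global algorithms.** One algorithm reaches this threshold, and for generic signals it also covers systems with little redundancy (Theorem 2). Another converges geometrically from any start (Theorem 3).
3. **End-to-end recovery.** For expanding systems we recover $m$, the relations, and $\Sigma_\epsilon$ in polynomial time from logarithmically many samples. With polynomially many samples, $b$ may be proportional to $d$ (Theorem 6).
4. **Lower bounds.** The subspace rate is optimal in $n$, $d$, and signal strength, and polynomial dependence on $b$ is unavoidable (Theorem 5).

**Notation.** For a vector $v$, let $v_j^*$ be its $j$th largest absolute entry, with $v_j^*=0$ for $j>d$, and let $\|v\|_{(t)}=v_1^*+\dots+v_t^*$. The Euclidean norm is $\|v\|$. For a matrix, $\|\cdot\|_{\max}$ is the largest absolute entry and $\|\cdot\|_{1\to1}$ is the largest $\ell_1$ norm of a column. Rows of $A$ are indexed by $i$ and variables by $f$, and $e_f$ is a standard basis vector. Constants $c,C$ depend at most on the coefficient ratio $\rho$ of Assumption 4.

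## 2 PROBLEM FORMULATION

**Observation model.** The vectors $x$ and $\epsilon$ are centered and uncorrelated, so $\Sigma_y=\Sigma_x+\Sigma_\epsilon$. Any of these matrices may be singular. A *relation* is an element of
$$\mathcal C:=\operatorname{row}(A)=\operatorname{Null}(\Sigma_x).$$
Let $P$ be the projector onto $\mathcal C$, and let $\sigma^2>0$ be a lower bound on the nonzero eigenvalues of $\Sigma_x$. The sample second-moment matrix is $S_y$.

**Problem of Interest:** Estimate $m$, $\mathcal C$, and $\Sigma_\epsilon$ from the samples and the scalar parameters below. Neither the support of $A$ nor that of $\Sigma_\epsilon$ is given.

**Assumption 1 (Tails).** Each $y_f$ has variance at most one and sub-Gaussian norm at most $K$.

We take $n\ge\log(2d/\delta)$ throughout. Bernstein's inequality (Vershynin, 2018) and a union bound show that, with probability at least $1-\delta$,
$$\|S_y-\Sigma_y\|_{\max}\le\Delta_n:=CK^2\sqrt{\log(2d/\delta)/n}.\tag{1}$$
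Call this event $\mathcal E_\delta$. All our upper bounds are deterministic on it.

**Assumption 2 (Sparse relations).** $\mathcal C$ is spanned by vectors with at most $k$ nonzero entries.

**Assumption 3 (Sparse correlations).** Each row of $\Sigma_\epsilon$ has at most $b$ nonzero off-diagonal entries.

The positions and values of these entries may depend on $A$ and $\Sigma_x$. Put $\bar b:=b+1$ and $t_b:=(2b+1)k$.

**Identifiability.** The *spark* of $A$ is the least number of nonzero entries in a nonzero solution of $Av=0$. It counts how many readings must be altered before an error can escape every balance.

**Theorem 1 (Informal: identifiability).** *The model is identifiable among systems with spark greater than $(2b+1)k$. For even $b$, this fails when the spark equals $(2b+1)k$.*

**Classical factor analysis as a special case.** A rank-$r$ signal space in general position has $k=r+1$ and spark $d-r+1$. For $b=0$, the threshold becomes the bound $d\ge2r+1$ of Anderson & Rubin (1956). Sparse systems can meet the same threshold with $r/d$ arbitrarily close to one.

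Theorems 4–6 give explicit rates for the following class. Let $V_i$ be the support of row $i$.

**Assumption 4 (Expanding system).** For some $\rho\ge1$, $\ell\ge2$, $0<\zeta\le1/(10\rho)$, and $t_0\le d$:

1. Nonzero entries of $A$ have magnitude in $[1,\rho]$, and each column has at most $\ell$ of them.
2. $3k/4\le|V_i|\le k$, and $|V_i\cap V_j|\le1$ for $i\ne j$.
3. Every set $U$ of at most $t_0$ variables meets at least $(1-\zeta)\ell|U|$ rows.
4. $AA^\top\succeq(k/2)I$, and $k\ge C_0\ell^3$ for a large constant $C_0=C_0(\rho)$.

We write $D:=k\ell$, $\lambda:=5\rho\zeta/2\le1/4$, and $\nu:=\max\{1,\log D/\log(1/\lambda)\}$. Since $m\le4\ell d/(3k)$, these signals have nearly full rank.

Such systems are plentiful. Fix $\ell\ge20\rho$ and $k\ge C_0\ell^3$, and draw a uniform 0/1 matrix with $k$ ones per row and $\ell$ per column. With probability tending to one, it satisfies item 3 with $\zeta=2/\ell$ and $t_0=\Omega(d)$ (Richardson & Urbanke, 2008, Chapter 8). Likewise, its $m$th singular value is at least $\sqrt{k-1}-\sqrt{\ell-1}-o(1)$ (Brito et al., 2022). Its number of 4-cycles is asymptotically Poisson, so item 2 has probability bounded away from zero. Hence almost all of these matrices that satisfy item 2 satisfy the whole assumption.

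## 3 RECOVERY WITH UNKNOWN NOISE SUPPORT

We treat the relations, the noise covariance, and the number of relations in turn. We then give lower bounds and assemble the pieces. Formal statements and proofs are in the supplement.

### 3.1 Estimating the Relations

Call a set $T$ of variables *free* if it supports no nonzero relation. A nonzero relation is *elementary* if its support is minimal. Define the margin
$$\gamma:=\min\big\{(\Sigma_xs)^*_{t_b+1}:\ \|s\|=1,\ \operatorname{supp}(s)\text{ is free and has size at most }k\big\}.\tag{2}$$

**Algorithm 1** Sweep for sparse relations

**Input:** $S_y$, $k$, $b$, $\Delta_n$

1. For every $T$ with $1\le|T|\le k$, look for a *witness*. This is a vector $s$ supported in $T$, with $\|s\|_\infty=1$, such that $|(S_ys)_f|>k\Delta_n$ for at most $bk$ indices $f\notin T$.
2. Return each minimal set that has a witness, together with one witness scaled to unit length.

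**Theorem 2 (Informal: estimating $A$).** *If $n\gtrsim k^2\gamma^{-2}\log d$, Algorithm 1 finds all elementary relations of size at most $k$, with their exact supports, in time $d^{O(k)}$. The margin is positive for every signal above the threshold of Theorem 1. It is also positive for almost every signal if any $k-1$ variables leave more than $t_b$ others undetermined.*

The last case needs no lower bound on the spark. For example, it covers every 3-edge-connected flow network with junction degrees at most $k$ and unknown sensor gains, once $d>(2b+4)k$.

### 3.2 Estimating the Noise Covariance from Any Start

To avoid enumeration we quantify redundancy. Let
$$\|v\|_{\mathcal C}:=\max\{s^\top v:\ s\in\mathcal C,\ \|s\|_1\le1\}.$$
Let $R(\theta)\in[1,\infty]$ be the smallest $R\ge1$ such that
$$\|v\|_\infty\le\theta\|v\|_1+R\|v\|_{\mathcal C}\qquad\text{for all }v.\tag{3}$$
For instance, (3) holds if every variable has a relation of $\ell_1$ norm at most $R$ with coefficient one on that variable and magnitude at most $\theta$ elsewhere.

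The algorithm uses two finite bounds,
$$R_1\ge R\Big(\frac1{4\bar b}\Big),\qquad R_2\ge R(\theta),\qquad\text{where }\theta:=\frac1{16\bar bR_1}.\tag{4}$$
It also accepts a bound $\tau$ on the $\ell_1$ norm left in any column of $\Sigma_\epsilon$ after deleting its $\bar b$ largest entries. Under Assumption 3, $\tau=0$.

**Algorithm 2** Alternation over a polytope of relations

**Input:** $S_y$, $b$, $R_1$, $R_2$, $\Delta_n$, $\tau$, a budget $J$, and any matrix $E_0$

Set $\beta_0=\|E_0\|_{1\to1}+d$. For $j=0,\dots,J-1$:

1. *Constraint step.* Form
$$\mathcal R_j=\Big\{s:\ \|s\|_1\le1,\ \min_{\|\xi\|_\infty\le\Delta_n}\|(S_y-E_j)s-\xi\|_1\le\beta_j\Big\}.$$
2. *Covariance step.* Let column $f$ of $E_{j+1}$ minimize $\|v\|_1$ subject to
$$|s^\top(S_ye_f-v)|\le2\theta\beta_j+3R_2\Delta_n\qquad\text{for all }s\in\mathcal R_j.$$
3. Set $\beta_{j+1}=\beta_j/2+16\bar bR_1R_2\Delta_n+4\tau$.

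Return $\widehat\Sigma_\epsilon=E_J$.

**Theorem 3 (Informal: estimating $\Sigma_\epsilon$).** *Each round consists of $d$ linear programs of polynomial size, and*
$$\|\widehat\Sigma_\epsilon-\Sigma_\epsilon\|_{1\to1}\le2^{-J}\beta_0+32\bar bR_1R_2\Delta_n+8\tau.$$

There is no basin of attraction and no signal gap in this bound, and $m$ is not an input. The proof applies (3) twice: first to the members of $\mathcal R_j$, then to the error in each column.

### 3.3 Estimating the Number of Linear Relations

Once the noise is removed, the rows of an expanding system can be found without enumeration. The triple-intersection test below is borrowed from dictionary learning (Arora et al., 2014).

**Algorithm 3** Reading off the relations

**Input:** $\widehat\Sigma_x$, a bound $\omega\ge\|\widehat\Sigma_x-\Sigma_x\|_{\max}$, and $k,\ell,\rho$

1. For each $f$, project $e_f$ onto $\{u:\|u\|_1\le2\rho\ell,\ \|\widehat\Sigma_xu\|_\infty\le2\rho\ell\omega\}$. Let $\widehat N_f$ index the entries of the projection with magnitude at least $1/(2\rho^2k)$.
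2. For each $f\ne f'$, form the set $\{f'':|\widehat N_f\cap\widehat N_{f'}\cap\widehat N_{f''}|\ge k/2\}$.
3. For each distinct nonempty set $V$ so obtained, return a unit vector on $V$ minimizing $\|[\widehat\Sigma_x]_{VV}u\|$. Let $\widehat m$ be the number of these sets.

**Theorem 4 (Informal: estimating $m$).** *For an expanding system with $\omega\le c\sigma^2k^{-5}$, Algorithm 3 returns $m$ and every support $V_i$ exactly.*

### 3.4 The Logarithmic Rate Is Optimal

**Theorem 5 (Informal: minimax lower bound).** *Over expanding systems, every estimator has subspace error at least of order $\min\{k^{-1/2},\sigma^{-2}\sqrt{\log d/n}\}$, even when the noise is known. With unknown correlations, the sample size must also grow polynomially in $b$.*

The first bound perturbs one coefficient of one row. The second uses sparse noise to imitate the resulting change in the signal.

### 3.5 The Algorithms Achieve Global End-to-End Recovery

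**Theorem 6 (Informal: end-to-end recovery).** *Consider expanding systems with fixed $k,\ell,\rho,\zeta$ and $t_0=\Omega(d)$. Let $b$ be at most a small constant times $d$. If $n\gtrsim\bar b^2\sigma^{-4}\log d$, a polynomial-time algorithm recovers $m$ and all row supports exactly, and*
$$\|\widehat P-P\|_{\rm op}\lesssim\frac{\bar b}{\sigma^2}\sqrt{\frac{\log d}{n}}.$$
*It also estimates $\Sigma_\epsilon$. For $b$ up to a small power of $d$, the exponent of the running time can be made independent of $k$, at the cost of a higher power of $\bar b$ in the sample size.*

The theorem allows order $d^2$ unknown noise parameters at unknown positions. This is the order of the count $m(m+1)/2$ that limits GenEVD when the positions are known.

## 4 CONCLUSION

Sparse, redundant relations can be learned without a noise support, a starting point, or a cap on the noise, and with far fewer samples than variables. The results do not cover arbitrary dense constraint matrices. Outside the expanding class, the sample size depends on $\gamma$ or $R(\theta)$, which may deteriorate with $d$. The best powers of $k$ and $b$ remain open.

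## REPRODUCIBILITY STATEMENT

This work is theoretical and reports no experiments. Every theorem is proved in the supplement.

---

# Supplementary Material

Appendices A–C prove the general results. Appendix D collects three lemmas on expanding systems, and Appendices E–G prove Theorems 4–6. Throughout, $W:=S_y-\Sigma_y$.

## A PROOF OF THEOREM 1

**Theorem 1 (Exact identifiability threshold).** *Consider models satisfying Assumptions 2 and 3.*

*(i) Two models with spark greater than $t_b$ and the same $\Sigma_y$ have the same $\Sigma_x$ and $\Sigma_\epsilon$.*

*(ii) For every $k\ge2$ and even $b\ge0$, in arbitrarily large dimension, there are two models with spark $t_b$, the same $\Sigma_y$, and different $\mathcal C$.*

*Proof.* (i) The matrix $H:=\Sigma_x-\Sigma_x'=\Sigma_\epsilon'-\Sigma_\epsilon$ has at most $2b+1$ nonzero entries per column. If $s\in\mathcal C'$ is $k$-sparse, then $\Sigma_xs=Hs$ is a $t_b$-sparse element of $\operatorname{Null}(A)$, so it vanishes. Thus $\mathcal C'\subseteq\mathcal C$, and equality follows by symmetry. Each column of $H$ is now a $(2b+1)$-sparse element of $\operatorname{Null}(A)$, so $H=0$.

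(ii) Let $p=k-1$. Choose $B\in\mathbb R^{p\times p}$ with $\|B\|_{\rm op}<1$ and all minors nonzero. Put
$$U=\begin{bmatrix}I\\B\end{bmatrix}(I-B^\top B)^{-1/2},\qquad U'=\begin{bmatrix}B^\top\\I\end{bmatrix}(I-BB^\top)^{-1/2},\qquad Q=\begin{bmatrix}I&0\\0&-I\end{bmatrix}.$$
The square matrix $M=[U\ U']$ satisfies $M^\top QM=Q$. Hence $MQM^\top=Q$, that is, $UU^\top-U'U'^\top=Q$.

Any $p$ rows of $U$ are independent. Therefore $\operatorname{Null}(U^\top)$ is spanned by $k$-sparse vectors, and the sparsest nonzero vector in the range of $U$ has exactly $k$ nonzero entries. The same holds for $U'$. The two ranges differ because $M$ is invertible.

Let $\mathbf 1\in\mathbb R^{2b+1}$ be the all-ones vector. Since $b$ is even, $\mathbf 1\mathbf 1^\top=I+G+G'$ for adjacency matrices $G,G'$ of $b$-regular circulant graphs. Define
$$\begin{aligned}\Sigma_x&=UU^\top\otimes\mathbf 1\mathbf 1^\top,&\Sigma_\epsilon&=\bar bI-Q\otimes G,\\ \Sigma_x'&=U'U'^\top\otimes\mathbf 1\mathbf 1^\top,&\Sigma_\epsilon'&=\bar bI+Q\otimes(I+G').\end{aligned}$$
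Both noise matrices are positive semidefinite and satisfy Assumption 3, and the two sums agree. Each variable has been repeated $2b+1$ times. This adds only 2-sparse generators to the relations and multiplies the spark by $2b+1$. Direct sums give arbitrarily large dimension, and rescaling gives variances at most one. □

## B PROOF OF THEOREM 2

Write $\Sigma_x=UMU^\top$, where the columns of $U$ form a basis of $\operatorname{Null}(A)$ and $M\succ0$. Let $\phi$ be the largest number of rows of $U$ that span a space of dimension at most $k-1$.

**Theorem 2 (Recovery of elementary relations).** *Let Assumptions 1–3 hold and $2k\Delta_n<\gamma$. On $\mathcal E_\delta$, Algorithm 1 returns exactly the supports of the elementary relations of size at most $k$. These relations span $\mathcal C$. The sine of the angle between each one and its estimate is at most $2k\Delta_n/\gamma$. Given $S_y$, the running time is $d^{O(k)}$. Moreover, $\gamma>0$*

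*(i) for every $M\succ0$ if the spark exceeds $t_b$, and*

*(ii) for almost every $M\succ0$ if $d-\phi>t_b$.*

*Proof.* *Step 1: witnesses.* Let $s$ be supported in $T$, with $|T|\le k$ and $\|s\|_\infty=1$. Then $\|Ws\|_\infty\le k\Delta_n$, and $\Sigma_\epsilon s$ has at most $bk$ nonzero entries outside $T$. So $s$ is a witness if it is a relation.

Conversely, let $s$ be any witness. Remove $T$, the witness's exceptional indices, and the support of $\Sigma_\epsilon s$. This removes at most $k+2bk=t_b$ indices, and on the rest $|(\Sigma_xs)_f|\le2k\Delta_n$. Hence
$$(\Sigma_xs)^*_{t_b+1}\le2k\Delta_n<\gamma.\tag{5}$$
Since $\|s\|\ge1$, the set $T$ is not free. The minimal sets with witnesses are therefore the minimal nonfree sets of size at most $k$.

*Step 2: accuracy and spanning.* Let $T$ be such a set, with elementary relation $a$. Subtract a multiple of $a$ from $s$ to cancel one coordinate. The remainder $w$ has free support and $\Sigma_xw=\Sigma_xs$. By (2) and (5), $\|w\|\le2k\Delta_n/\gamma$, which gives the angle bound.

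The same cancellation, with induction on the support, writes every $k$-sparse relation as a combination of elementary relations inside its support. These therefore span $\mathcal C$.

*Step 3: running time.* Fix $T$ and a coordinate at which $s$ equals one. For each choice of exceptional indices, the witnesses form a polytope. Any vertex is determined by $|T|-1$ of the $2d$ equations $s_f=\pm1$ for $f\in T$ and $(S_ys)_f=\pm k\Delta_n$ for $f\notin T$. It suffices to test these at most $(2d)^k$ points.

*Step 4: positivity.* By compactness, it is enough to show that $\Sigma_xs$ has more than $t_b$ nonzero entries whenever $s\ne0$ has a free support $T$ of size at most $k$. Since $\Sigma_xs$ is a nonzero element of $\operatorname{Null}(A)$, this proves (i).

For (ii), a set $T$ is free exactly when the rows $U_T$ are independent. For free sets $F,T$ of equal size, $\det(U_FMU_T^\top)$ is a nonzero polynomial in the symmetric matrix $M$. Indeed, take $M$ to be a reflection that exchanges the paired principal vectors of $\operatorname{row}(U_F)$ and $\operatorname{row}(U_T)$. For almost every $M\succ0$, all these determinants are therefore nonzero. The zero set of $\Sigma_xs$ then contains no free set of size $|T|$, so it has at most $\phi$ elements. □

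**Remark 1 (The network example).** In a 3-edge-connected network, the flows on $j$ edges determine only themselves and the bridges created by deleting those edges. Suppose there are $h\ge1$ bridges. Contracting all other edges leaves at least $h+1$ vertices, each of degree at least three. Thus $3(h+1)\le2(j+h)$, so $h\le2j$ and $\phi\le3k$. Nonzero sensor gains do not change $\phi$.

## C PROOF OF THEOREM 3

**Theorem 3 (Global convergence).** *Let Assumption 1 and (4) hold, with $\tau$ as in Section 3.2. On $\mathcal E_\delta$, for every $E_0$ and $J\ge1$,*
$$\|E_J-\Sigma_\epsilon\|_{1\to1}\le\beta_J\le2^{-J}\beta_0+32\bar bR_1R_2\Delta_n+8\tau,\qquad\|E_J-\Sigma_\epsilon\|_{\max}\le\frac{\beta_J}{2\bar b}.$$
*Each round consists of $d$ linear programs of polynomial size.*

*Proof.* We show by induction that $H:=\Sigma_\epsilon-E_j$ satisfies $\|H\|_{1\to1}\le\beta_j$. This holds at $j=0$ because the entries of $\Sigma_\epsilon$ have magnitude at most one. For $\|s\|_1\le1$,
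$$(S_y-E_j)s=\Sigma_xs+Hs+Ws,\qquad\|Hs\|_1\le\beta_j,\qquad\|Ws\|_\infty\le\Delta_n.\tag{6}$$

*Step 1: the polytope contains the true relations.* If $s\in\mathcal C$ and $\|s\|_1\le1$, the choice $\xi=Ws$ shows that $s\in\mathcal R_j$.

*Step 2: the true noise covariance is feasible.* Let $s\in\mathcal R_j$, with minimizer $\xi$, and put $v=\Sigma_xs+Ws-\xi$. By (6), $\|v\|_1\le2\beta_j$. Since $\Sigma_xs$ is orthogonal to $\mathcal C$, we also have $\|v\|_{\mathcal C}\le2\Delta_n$. Inequality (3) at level $\theta$ gives
$$\|v\|_\infty\le2\theta\beta_j+2R_2\Delta_n.$$
The matrix $S_y-\Sigma_\epsilon=\Sigma_x+W$ is symmetric. Hence, for every $f$,
$$|s^\top(S_y-\Sigma_\epsilon)e_f|=|v_f+\xi_f|\le2\theta\beta_j+3R_2\Delta_n.$$
So $\Sigma_\epsilon e_f$ is feasible in the covariance step.

*Step 3: contraction.* Let $h=(E_{j+1}-\Sigma_\epsilon)e_f$. For $s\in\mathcal C$,
$$s^\top h=s^\top We_f-s^\top(S_y-E_{j+1})e_f.$$
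By Step 1, $\|h\|_{\mathcal C}\le\eta:=2\theta\beta_j+4R_2\Delta_n$.

Let $T$ index the $\bar b$ largest entries of $\Sigma_\epsilon e_f$. Step 2 gives $\|\Sigma_\epsilon e_f+h\|_1\le\|\Sigma_\epsilon e_f\|_1$, so $\|h_{T^c}\|_1\le\|h_T\|_1+2\tau$. Combining this with (3) at level $1/(4\bar b)$,
$$\|h\|_1\le2\bar b\|h\|_\infty+2\tau,\qquad\|h\|_\infty\le\frac{\|h\|_1}{4\bar b}+R_1\eta.$$
Therefore $\|h\|_1\le4\bar bR_1\eta+4\tau=\beta_{j+1}$, and $\|h\|_\infty\le\beta_{j+1}/(2\bar b)$. Summing the recursion bounds $\beta_J$.

*Step 4: size of the programs.* The set $\mathcal R_j$ is symmetric, bounded, and nonempty. It is the projection of a polyhedron with $O(d)$ variables and inequalities. Linear programming duality expresses an upper bound on $\max_{s\in\mathcal R_j}s^\top(S_ye_f-v)$ through $O(d)$ linear constraints in $v$ and $O(d)$ dual variables. □

Rounding each iterate to entrywise precision $\Delta_n$ controls bit lengths and changes only the constants.

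## D TOOLBOX FOR EXPANDING SYSTEMS

Assumption 4 holds in this appendix. Inequality (7) adapts an argument of Berinde et al. (2008). Iterating it across scales follows the approach of Guruswami et al. (2010).

**Lemma 7 (Solutions spread out).** *If $2t\le t_0$, then every $v$ satisfies*
$$\|v\|_{(t)}\le\lambda\|v\|_{(Dt)}+\tfrac54t\|Av\|_\infty.\tag{7}$$
*Consequently:*

*(i) If $Av=0$, then $v^*_{t+1}\ge3\|v\|_\infty/(Dt)$.*

*(ii) If $0<\vartheta<1$ and $2\vartheta^{-\nu}\le t_0$, then $R(\vartheta)\le k^2\vartheta^{-\nu}$.*

*Proof.* Order the variables by decreasing $|v_f|$. Let $U_0$ be the first $t$ variables and $\mathcal I$ the rows that meet them, so $|\mathcal I|\le\ell t$. Split the other variables in these rows, in order, into blocks $U_1,U_2,\dots$ of size $t$, the last possibly smaller. All blocks together, including $U_0$, contain at most $Dt$ variables.

Let $p_f$ count the rows of $\mathcal I$ whose first variable is $f$. Let $q_f$ count the other rows of $\mathcal I$ that contain $f$. Applying the triangle inequality to each row gives
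$$\ell t\|Av\|_\infty\ge\sum_fp_f|v_f|-\rho\sum_fq_f|v_f|.$$
Over the first $j\le t$ variables, expansion gives $\sum p_f\ge(1-\zeta)\ell j$, and hence $\sum q_f\le\zeta\ell j$. By summation by parts, $U_0$ contributes at least $(1-\zeta-\rho\zeta)\ell\|v\|_{(t)}\ge\frac45\ell\|v\|_{(t)}$ to the right side.

For $j\ge1$, the set $U_0\cup U_j$ meets at most $\ell|U_0\cup U_j|-\sum_{U_j}q_f$ rows. Thus $\sum_{U_j}q_f\le2\zeta\ell t$. Every entry in $U_j$ has magnitude at most $\|v_{U_{j-1}}\|_1/t$. The later blocks therefore subtract at most $2\rho\zeta\ell\|v\|_{(Dt)}$. This proves (7).

For (i), (7) gives $4\|v\|_{(t)}\le\|v\|_{(Dt)}\le\|v\|_{(t)}+Dt\,v^*_{t+1}$.

For (ii), let $h=\lceil\log(1/\vartheta)/\log(1/\lambda)\rceil$, so $D^{h-1}\le\vartheta^{-\nu}$. Apply (7) at $t=1,D,\dots,D^{h-1}$ to obtain
$$\|v\|_\infty\le\vartheta\|v\|_1+\tfrac53D^{h-1}\|Av\|_\infty.$$
Finally, $\|Av\|_\infty\le\rho k\|v\|_{\mathcal C}$ and $5\rho/3\le k$. □

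**Lemma 8 (There are no other short relations).** *Let $|T|\le k$, and suppose $T$ contains no $V_i$. Every $s$ supported in $T$ satisfies $\|(I-P)s\|^2\ge c\|s\|^2/D$.*

*Proof.* Let $B$ be $A$ with the columns in $T$ deleted. Its rows $B_i$ have norm at least one. We first show that $\|B^\top z\|\ge\|z\|/2$ for all $z$.

Call row $i$ *heavy* if $|V_i\cap T|\ge k/(4\rho^2\ell)$, and *light* otherwise. Write $\mathcal H$ and $\mathcal L$ for the two sets. Any $h$ heavy rows cover at least $hk/(4\rho^2\ell)-h^2/2$ elements of $T$. At $h=\lceil8\rho^2\ell\rceil$ this exceeds $k$, so $|\mathcal H|\le9\rho^2\ell$.

*Light rows.* The product of the largest absolute row and column sums gives $\|A_{\mathcal L,T}\|_{\rm op}^2\le k/4$. Hence $w:=B_{\mathcal L}^\top z_{\mathcal L}$ satisfies $\|w\|^2\ge(k/4)\|z_{\mathcal L}\|^2$.

*Heavy rows.* At most one row has fewer than $k/5$ nonzero entries outside $T$, since two such rows would cover more than $11k/10-1\ge k$ elements of $T$. Thus, for $i\ne j$,
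$$|\langle B_i,B_j\rangle|\le\rho^2\le\rho^2\sqrt{5/k}\,\|B_i\|\|B_j\|.$$
By Gershgorin's theorem, $u:=B_{\mathcal H}^\top z_{\mathcal H}$ satisfies
$$\|u\|^2\ge\tfrac12\sum_{i\in\mathcal H}z_i^2\|B_i\|^2\ge\tfrac12\|z_{\mathcal H}\|^2.$$

*The cross term.* Distinct rows share at most one variable, so $\|B_{\mathcal L}B_i\|\le\rho\sqrt\ell\,\|B_i\|$ for heavy $i$. Therefore
$$|\langle u,w\rangle|\le\|z_{\mathcal L}\|\,\rho\sqrt{2\ell|\mathcal H|}\,\|u\|\le\frac{C\ell}{\sqrt k}\|u\|\|w\|\le\tfrac12\|u\|\|w\|.$$
It follows that $\|B^\top z\|^2\ge\frac12(\|u\|^2+\|w\|^2)\ge\|z\|^2/4$.

Now write $s=A^\top z+s^\perp$ with $s^\perp=(I-P)s$. Outside $T$ we have $B^\top z=-s^\perp_{T^c}$, so $\|z\|\le2\|s^\perp\|$. Since $\|A\|_{\rm op}\le\rho\sqrt D$, we get $\|s\|\le(2\rho\sqrt D+1)\|s^\perp\|$. □

Let $\bar A$ be $A$ with its rows scaled to unit vectors $\bar a_i$. Its nonzero entries have magnitude between $1/(\rho\sqrt k)$ and $2\rho/\sqrt k$. Moreover,
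$$\bar A\bar A^\top\succeq\frac{I}{2\rho^2},\qquad\|Pv\|\le\sqrt2\rho\|\bar Av\|\quad\text{for all }v.\tag{8}$$

**Lemma 9 (From rows to the subspace).** *Suppose each $\widehat a_i$ is supported in $V_i$ and $\|\widehat a_i-\bar a_i\|\le w\le c/\sqrt\ell$. Then the $\widehat a_i$ are independent, and the projector onto their span satisfies $\|\widehat P-P\|_{\rm op}\le C\sqrt\ell\,w$.*

*Proof.* For every $v$,
$$\|(\widehat A-\bar A)v\|^2\le w^2\sum_i\|v_{V_i}\|^2\le\ell w^2\|v\|^2.$$
By (8), $\widehat A$ has rank $m$. Each unit vector $\bar A^\top z$ has $\|z\|\le\sqrt2\rho$, so it lies within $\rho\sqrt{2\ell}\,w$ of $\widehat A^\top z$. For subspaces of equal dimension, this bounds the projector distance. □

## E PROOF OF THEOREM 4

**Theorem 4 (Number and supports of the relations).** *Under Assumption 4, if $\omega\le c\sigma^2k^{-5}$, Algorithm 3 returns exactly $V_1,\dots,V_m$, and $\|\widehat P-P\|_{\rm op}\le Ck\sqrt\ell\,\omega/\sigma^2$. It runs in polynomial time.*

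*Proof.* *Step 1: a comparison vector.* Let $u_f=\bar A^\top\bar Ae_f\in\mathcal C$. Its support is $N_f:=\bigcup_{i:f\in V_i}V_i$, and its nonzero entries have magnitude at least $1/(\rho^2k)$. Since $\|u_f\|_1\le2\rho\ell$, it is feasible in line 1.

Each column of $\bar A\bar A^\top-I$ has at most $D$ nonzero entries, each of magnitude at most $C/k$. Also $\|\bar Ae_f\|_1\le C\ell/\sqrt k$. By (8),
$$\|Pe_f-u_f\|\le C\|(\bar A\bar A^\top-I)\bar Ae_f\|\le C\ell^{3/2}/k.$$

*Step 2: the computed projection.* Call it $\widehat u_f$. Feasibility gives
$$\sigma^2\|(I-P)\widehat u_f\|^2\le\widehat u_f^\top\Sigma_x\widehat u_f\le8\rho^2\ell^2\omega,$$
so $\|(I-P)\widehat u_f\|\le k^{-2}$. Split the inequality $\|\widehat u_f-e_f\|^2\le\|u_f-e_f\|^2$ along $\mathcal C$ and $\mathcal C^\perp$ to get
$$\|P\widehat u_f-Pe_f\|^2\le\|u_f-Pe_f\|^2+2k^{-2}.$$
Hence $\|\widehat u_f-u_f\|^2\le C\ell^3/k^2$. Each misclassified index contributes at least $(2\rho^2k)^{-2}$ to this quantity. So $\widehat N_f$ and $N_f$ differ in at most $C\ell^3$ indices.

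*Step 3: supports.* Let $f\ne f'$. If they share no row, then $|N_f\cap N_{f'}|\le\ell^2$. If both lie in $V_i$, this intersection consists of $V_i$ and at most $\ell^2$ other points. For $f''\notin V_i$ we have $|N_{f''}\cap V_i|\le\ell$.

The triple intersection thus has size at least $3k/4$ when the three variables share a row, and at most $2\ell^2$ otherwise. As $k\ge C_0\ell^3$, the errors from Step 2 cannot change the comparison with $k/2$.

*Step 4: coefficients.* Let $u$ be a unit vector on $V=V_i$ orthogonal to $\bar a_i$. Every other row meets $V$ at most once, so $\|\bar Au\|^2\le C\ell/k$. By (8), $\|Pu\|^2\le1/2$. Thus $[\Sigma_x]_{VV}$ has null vector $\bar a_i$, and its other eigenvalues are at least $\sigma^2/2$.

The minimizer in line 3 satisfies $\|[\Sigma_x]_{VV}\widehat a_i\|\le2k\omega$. After a choice of sign, $\|\widehat a_i-\bar a_i\|\le Ck\omega/\sigma^2$, and Lemma 9 applies. The algorithm uses only convex quadratic programs, set intersections, and singular value decompositions. □

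## F PROOF OF THEOREM 5

Let $A_0$ be a 0/1 matrix satisfying Assumption 4 with $\rho=2$ and $A_0A_0^\top\succeq(3k/4)I$. The random matrices of Section 2 provide examples. Fix $\sigma^2\le1/4$. Consider all Gaussian models that satisfy Assumptions 1, 3, and 4 with these parameters.

**Theorem 5 (Lower bounds).** *For every estimator $\widehat P$:*

*(i) Some model with $\Sigma_\epsilon=I/2$ has, with probability at least $1/2$,*
$$\|\widehat P-P\|_{\rm op}\ge c\min\Big\{k^{-1/2},\ \sigma^{-2}\sqrt{\log d/n}\Big\}.$$

*(ii) If $n\le c\sigma^{-4}\bar b^{\,1/(4\ell\log D)}$, some model has error at least $1/(8\sqrt k)$ with probability at least $1/4$.*

*Proof.* For covariances $\Sigma,\Sigma'\succeq I/2$, bounding the Gaussian divergence by its symmetrization gives
$$\mathrm{KL}(\Sigma\,\|\,\Sigma')\le\tfrac12\operatorname{tr}\big[\Sigma^{-1}(\Sigma'-\Sigma)\Sigma'^{-1}(\Sigma'-\Sigma)\big]\le2\|\Sigma-\Sigma'\|_F^2.\tag{9}$$

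For $1\le i\le m$, obtain $A_i$ by adding $\alpha\in(0,1]$ to one nonzero entry in row $i$ of $A_0$. These matrices satisfy Assumption 4. Let $P_i$ be their rowspace projectors.

Every $e_f$ has $\|P_je_f\|^2\le8\ell/k\le3/4$, so its distance from $\operatorname{row}(A_j)$ is at least $1/2$. For $j\ne i$, including $j=0$, this rowspace contains the unperturbed row $i$. Also, $A_i$ and $A_0$ share $m-1$ rows. These two facts give
$$\|P_i-P_j\|_{\rm op}\ge\frac{\alpha}{4\sqrt k},\qquad\|P_i-P_0\|_F^2\le\frac{4\alpha^2}{k}.\tag{10}$$
In both parts we take $\Sigma_{x,i}=\sigma^2(I-P_i)$.

(i) Set $\alpha^2=\min\{1,\ k\log m/(32n\sigma^4)\}$. By (9) and (10), each $n$-sample law has divergence at most $\frac14\log m$ from that of $A_0$. By Fano's inequality, any test among the $m$ alternatives errs with probability at least $1/2$. The separation in (10) then forces error at least $\alpha/(8\sqrt k)$.

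Each variable lies in at least two rows, and two rows share at most one variable. Hence $d\le m^2$ and $\log m\ge\frac12\log d$.

(ii) Take $\alpha=1$ and compare $A_0$ with $A_1$. Write $P_j=P'+w_jw_j^\top$ for $j\in\{0,1\}$, where $P'$ projects onto the common rows. Here $w_j$ is the unit vector along $A_j^\top G_j^{-1}e_1$, and $G_j=A_jA_j^\top$ has spectrum in $[k/2,4D]$.

Let $h=\lfloor\log\bar b/\log D\rfloor$. Define $\widetilde w_j$, with the same normalizing factor, by keeping the first $h$ terms of
$$G_j^{-1}=\frac1{4D}\sum_{p\ge0}\Big(I-\frac{G_j}{4D}\Big)^p.$$
Then $\widetilde w_j$ has at most $D^h\le\bar b$ nonzero entries, $\|\widetilde w_j\|\le1$, and $\|\widetilde w_j-w_j\|\le e^{-h/(8\ell)}$.

The noise covariances $I/2+\sigma^2\widetilde w_j\widetilde w_j^\top$ are therefore admissible. The resulting observation covariances differ by at most $4\sigma^2e^{-h/(8\ell)}$ in Frobenius norm. By (9), the $n$-sample divergence is at most $64n\sigma^4\bar b^{-1/(4\ell\log D)}\le1/2$. Pinsker's inequality bounds the total variation distance by $1/2$. Le Cam's two-point bound and (10) finish the proof. □

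## G PROOF OF THEOREM 6

**Theorem 6 (End-to-end guarantee).** *Let Assumptions 1, 3, and 4 hold. On $\mathcal E_\delta$, and so with probability at least $1-\delta$, both procedures below return $m$ and $V_1,\dots,V_m$ exactly.*

*(a) Suppose $2t_b\le t_0$ and $k^6\bar b\Delta_n\le c\sigma^2$. Algorithm 1, followed by one linear program per variable, runs in time $d^{O(k)}\operatorname{poly}(n)$ and achieves*
$$\|\widehat P-P\|_{\rm op}\le\frac{Ck^6\bar b\Delta_n}{\sigma^2},\qquad\|\widehat\Sigma_\epsilon-\Sigma_\epsilon\|_{1\to1}\le\frac{Ck^7\bar b^2\Delta_n}{\sigma^2}.$$

*(b) Put $\Gamma=(k\bar b)^{14\nu^2}$. Suppose $\Gamma\le t_0$ and $\Gamma\Delta_n\le c\sigma^2$. Algorithms 2 and 3 run in time $\operatorname{poly}(d,n)$, with an absolute exponent, and achieve*
$$\|\widehat P-P\|_{\rm op}\le\frac{C\Gamma\Delta_n}{\sigma^2},\qquad\|\widehat\Sigma_\epsilon-\Sigma_\epsilon\|_{1\to1}\le C\Gamma\Delta_n.$$

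*Proof.* (a) *The relations.* By Lemma 8, the minimal nonfree sets of size at most $k$ are exactly the $V_i$. For a unit vector $s$ with free support of size at most $k$, the same lemma gives
$$\|\Sigma_xs\|_\infty\ge\frac{s^\top\Sigma_xs}{\sqrt k}\ge\frac{c\sigma^2}{k^{3/2}\ell}.$$
Apply Lemma 7(i) to $v=\Sigma_xs$ with $t=t_b$. This yields $\gamma\ge c\sigma^2/(k^{7/2}\ell^2\bar b)$.

Since $\ell^3\le k$, the hypothesis ensures $2k\Delta_n<\gamma$. Theorem 2 gives the exact supports and, after a choice of signs,
$$\|\widehat a_i-\bar a_i\|\le w:=Ck^{9/2}\ell^2\bar b\Delta_n/\sigma^2.$$
Lemma 9 gives the subspace bound.

*The noise covariance.* Let column $f$ of $\widehat\Sigma_\epsilon$ minimize $\|v\|_1$ subject to
$$\|v\|_\infty\le1,\qquad\|\widehat A(S_ye_f-v)\|_\infty\le\eta:=\sqrt k\,(w+\Delta_n).$$
The true column is feasible because $\bar A\Sigma_x=0$ and $\|\Sigma_x\|_{\max}\le1$. Its error $h$ therefore satisfies
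$$\|h\|_1\le2\|h\|_{(\bar b)},\qquad\|\bar Ah\|_\infty\le2\eta+2\sqrt k\,w\le4\eta.$$
Inequality (7) with $t=\bar b$ now gives
$$\|h\|_1\le5\bar b\|Ah\|_\infty\le Ck\bar b(w+\Delta_n).$$
Since $\operatorname{tr}\Sigma_x\le d$ and $r\ge d/2$, we have $\sigma^2\le2$. Thus $\Delta_n\le Cw$, and the stated bound follows.

(b) Choose $R_1=(k\bar b)^{3\nu}$ and $R_2=(k\bar b)^{6\nu^2}$. Then $1/\theta\le(k\bar b)^{4\nu}$. Because $t_0\ge\Gamma$, Lemma 7(ii) applies at both levels and verifies (4).

Run Algorithm 2 from $E_0=0$ with $\tau=0$ and $J=\lceil\log_2(d/\Delta_n)\rceil$. Theorem 3 gives the covariance bound. It also shows that $\widehat\Sigma_x:=S_y-E_J$ satisfies
$$\|\widehat\Sigma_x-\Sigma_x\|_{\max}\le\omega:=18R_1R_2\Delta_n\le18\,\Gamma k^{-5}\Delta_n.$$
Theorem 4 therefore applies and gives $m$, the supports, and the subspace bound. □
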